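# The Exact Velocity Gain of Propulsion Saturation in Narrow-Funnel Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower whose propulsion saturates falls behind, and it can close the gap only by outrunning its predecessor. We determine how far this effect can accumulate along a platoon. We study the narrow-funnel limit of the controller of Trakas, Bechlioulis and Berger, in which each vehicle keeps at least a speed-dependent spacing plus a relative braking distance, and uses full propulsion whenever its gap is larger. The vehicles may differ arbitrarily in power, but the acceleration available to each varies over time by at most a factor $\rho$. For a convex spacing policy and $\rho<2$, the worst-case amplification of the leader's velocity range over all platoons is exactly $2/(2-\rho)$. It is infinite if $\rho\ge2$ or if the policy is not convex. For the funnel controller itself, we prove collision avoidance under a headway condition that contains no propulsion data. For each fixed platoon starting at a common speed, the velocity bound, if below the speed limit, holds for all time up to any tolerance once the controller is sufficiently close to the narrow-funnel limit.

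**Index Terms:** Funnel control; input constraints; spacing policy; string stability; vehicle platoons.

## I. Introduction

Vehicles in a platoon are rarely equally powerful. When the leader accelerates, a weak follower opens a gap, and it later overshoots the leader's speed to recover the lost distance. The next vehicle then faces a larger maneuver than the leader performed, and it may saturate in turn. Whether these overshoots compound is a question of string stability [3] that linearization cannot detect.

Several studies address acceleration limits. Davis [4] shows, for a linear cruise-control law, that common limits are never reached if the leader respects them, and examines what happens otherwise. Zhou et al. [5] compute the overshoot of one saturated follower, confirm it experimentally, and observe in simulations that congestion waves depend on the order of the vehicles. The oscillatory response of saturated followers is analyzed in [6]. The nonlinear controllers in [7], [8] are string stable, provided that each vehicle can deliver the acceleration they command. To our knowledge, the worst-case amplification under sustained saturation has not been determined for platoons of arbitrary length and composition.

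We start from the controller of Trakas, Bechlioulis and Berger [1], which extends the funnel design of [2] to constrained inputs. It treats the two actuator limits differently. A relative braking distance anticipates the braking limit, whereas the funnel widens when propulsion saturates. Under a headway condition, it is proved in [1] that each link enlarges the velocity range by at most a fixed offset. This offset contains the widened funnel, does not shrink with the leader's maneuver, and is incurred at every link. Moreover, the headway condition excludes the simulations in [1] that exhibit sustained saturation.

We ask how much amplification is caused by saturation itself. To isolate it, we let the nominal funnel shrink while keeping the actuator limits and the braking distance. Our contributions are the following.

- **(C1)** In this limit, for a convex spacing policy, one follower can amplify the velocity range by a factor arbitrarily close to $1+\sqrt\rho$. Here $\rho$ bounds the ratio between the largest and smallest acceleration available to any one vehicle. Link-wise estimates therefore give $(1+\sqrt\rho)^N$ for $N$ followers. We prove that, for $\rho<2$, the exact worst case over all lengths and compositions is $2/(2-\rho)$. With constant limits, an entire platoon can do no more than double the range.
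- **(C2)** Both hypotheses are necessary. For $\rho\ge2$, platoons of increasingly powerful vehicles produce unbounded amplification. For every nonconvex policy, so do identical vehicles with constant limits.
- **(C3)** For the controller of [1], we prove global existence and collision avoidance under a headway condition without propulsion data. It lowers the required headway in Case 2 of [1] from $385.7$ s to $0.90$ s. We also transfer the bound in (C1), when it lies below the speed limit, to any fixed platoon that starts at a common speed and is sufficiently close to the narrow-funnel limit.

### A. Nomenclature

We write $r_+=\max\{r,0\}$. Statements about derivatives of Lipschitz functions hold almost everywhere (a.e.). We often use that two Lipschitz functions have equal derivatives a.e. on the set where they agree.

### B. Vehicle dynamics

Vehicle $0$ is the leader. As in [1], the followers $i=1,\dots,N$ obey
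$$\dot x_i=v_i,\qquad m_i\dot v_i=u_i-f_i(t,x_i,v_i)+d_i(t),\qquad \underline u_i\le u_i\le\bar u_i, \tag{1}$$
where $\underline u_i<0<\bar u_i$. The force $f_i$ collects grade, drag and rolling resistance. It is measurable in $t$ and locally Lipschitz in the state, locally uniformly in $t$. The disturbance $d_i$ is bounded and measurable.

We adopt the standstill mechanism of [1, Assumption 3]. A vehicle at rest is held while its net force is nonpositive and released when that force is positive, and its switching times are assumed to have a positive minimum separation.

The gaps are $q_i=x_{i-1}-x_i$. A *spacing policy* is a function $h\in C^2([0,v_{\max}))$, where $v_{\max}\in(0,\infty]$, such that $h(0)=0$, $\inf h'>0$ and $h(v)\to\infty$ as $v\to v_{\max}$. For a deceleration $\delta>0$, the *relative braking distance* is
$$D(v,\hat v)=\frac{(v^2-\hat v^2)_+}{2\delta}.$$

### C. Objective

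Throughout, the leader satisfies
$$0\le\underline v\le v_0(t)\le\bar v,\qquad \Delta:=\bar v-\underline v>0. \tag{2}$$
We seek the smallest factor $\Gamma$ for which
$$\underline v\le v_i(t)\le\underline v+\Gamma\Delta\qquad\text{for all } i \text{ and } t. \tag{3}$$

### D. Organization of the paper

Section II describes the controller and its limit. Section III states the results, Section IV evaluates them on examples, and Section V concludes. The appendices contain the proofs.

## II. The controller and its narrow-funnel limit

### A. The funnel controller

The design in [1] uses a finite $v_{\max}$ and the convex policy
$$h(v)=\lambda v+\frac{\mu v^2}{v_{\max}-v},\qquad\lambda,\mu>0. \tag{4}$$
We take the regularization $\sigma_a(r)=r_+-(1-e^{-ar_+})/a$ proposed there. In terms of the funnel width $\Omega_i$, which is $\psi^d_{f,i}-\psi^a_i$ in the notation of [1], the controller reads
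$$\begin{aligned}
\tilde w_i&=q_i-h(v_i)-\sigma_a\Big(\frac{v_i^2-v_{i-1}^2}{2\delta}\Big),&\quad \xi_i&=1-\frac{2\tilde w_i}{\Omega_i},\\
u_{d,i}&=-\frac{k_i}{1-\xi_i^2}\ln\frac{1+\xi_i}{1-\xi_i},& u_i&=\operatorname{sat}_{\underline u_i}^{\bar u_i}(u_{d,i}),\\
\dot\Omega_i&=-\ell_i(\Omega_i-\Omega_i^0)+\gamma\frac{(u_{d,i}-\bar u_i)_+}{1-\xi_i},& \Omega_i(0)&=\Omega_i^0 .
\end{aligned} \tag{5}$$
The parameters $a,k_i,\ell_i,\gamma,\Omega_i^0$ are positive.

### B. Ideal platoons

The *narrow-funnel limit* is the limit $\Omega_i^0\to0$, $\ell_i\to\infty$, $a\to\infty$. The funnel can still widen during saturation. Appendix III shows that the limiting motions have the following form, which we define for every spacing policy.

**Definition 1.** Let $\rho\ge1$. An *ideal platoon with ratio $\rho$* consists of trajectories $x_0,\dots,x_N$ on an interval $(-\infty,t_*]$ and numbers $\alpha_1,\dots,\alpha_N>0$. The velocities are Lipschitz and take values in a compact subset of $[0,v_{\max})$. With the slack
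$$w_i=q_i-h(v_i)-D(v_i,v_{i-1}),$$
every follower satisfies

- **(M1)** $w_i\ge0$;
- **(M2)** $\dot v_i\le\rho\alpha_i$;
- **(M3)** $\dot v_i\ge\alpha_i$ a.e. on $\{w_i>0\}$.

Thus full propulsion produces an acceleration in $[\alpha_i,\rho\alpha_i]$, which may depend arbitrarily on time, grade and speed. Motions that start from steady cruising are included by extending them into the past. The model is a continuous-time relative of the car-following models of Gipps [9] and of Newell with bounded acceleration [10].

**Definition 2.** Fix $h$ and $\delta$. Let $\Gamma_N(\rho)\le\infty$ be the smallest factor for which the upper bound in (3) holds for all ideal platoons with $N$ followers and ratio $\rho$, and all ranges (2). The *saturation gain* is $\Gamma(\rho)=\sup_N\Gamma_N(\rho)$.

## III. Stability analysis

We begin with the main estimate.

**Theorem 1.** *Let $h$ be a convex spacing policy and $\delta>0$. Every ideal platoon with ratio $\rho$ whose leader satisfies (2) has the following properties, for all $i\ge1$ and all $t$:*

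*(i) no undershoot:* $v_i(t)\ge\underline v$;

*(ii) a bound in terms of the spread of the limits:*
$$v_i(t)\le\bar v+\Delta\sqrt{\frac{\rho\,\alpha_i}{\min_{j\le i}\alpha_j}};$$

*(iii) a bound independent of the limits: if $\rho<2$, then*
$$v_i(t)\le\underline v+\frac{2}{2-\rho}\,\Delta .$$

*Proof.* A velocity bound alone does not pass from one vehicle to the next, so we propagate inequalities between two times. With $M=\underline v+2\Delta/(2-\rho)$, the guiding inequality is
$$\frac1{T-t}\int_t^T(M-v_i)\;\ge\;\frac\rho2\,\big(M-v_i(t)\big). \tag{6}$$
The leader satisfies it, and for $\rho<2$ it implies $v_i\le M$ as $T\downarrow t$. Because of the braking distance, we can propagate a version of (6) only on long intervals. Short intervals are controlled by an estimate that originates at the weakest vehicle. Appendix I gives the full argument. ∎

The next result shows that neither the constant nor the hypotheses can be improved.

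**Theorem 2.** *Let $h$ be any spacing policy and $\delta>0$.*

*(i) We have $\Gamma_1(\rho)\ge1+\sqrt\rho$. Moreover, $\Gamma(\rho)\ge2/(2-\rho)$ for $\rho<2$, $\Gamma(2)=\infty$, and*
$$\Gamma_N(\rho)\ge2\Big(\frac{\rho}{2\sqrt{\rho-1}}\Big)^{N}\qquad\text{for }\rho>2 .$$

*(ii) If $h$ is not convex, then $\Gamma(1)=\infty$, even among platoons with $\alpha_1=\dots=\alpha_N$.*

*Together with Theorem 1, this gives*
$$\Gamma(\rho)=\begin{cases}\dfrac{2}{2-\rho},& h\text{ convex and }\rho<2,\\[6pt] \infty,&\text{otherwise.}\end{cases}$$

**Remark 1 (Heterogeneity).** For convex $h$ and equal $\alpha_i$, the exact gain is $1+\sqrt\rho$ for every $N$. Divergence at $\rho\ge2$ therefore requires an unbounded spread of the limits, as Theorem 1(ii) also shows. In the extremal platoons the weakest vehicle comes first, and each later one turns its predecessor's final acceleration ramp into a shorter, steeper ramp. The proof of Theorem 1 treats one link at a time, so each follower may also have its own convex policy.

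**Remark 2 (The spacing policy).** The gain does not depend on the headway or on $\delta$, because the supremum includes arbitrarily weak vehicles. A particular fleet may do better. Constant time headway and the barrier policy (4) are convex. The inverse of the S-shaped optimal velocity function of [11] is not.

We now return to the closed loop.

**Assumption 1.** The policy is (4), and there are constants $\alpha_i>0$, $\rho\ge1$, $\bar\delta\ge\delta$ and $\bar a_0>0$ such that the following hold for all $x$, all $v\in[0,v_{\max})$ and almost all $t$.

- **(A1)** *Propulsion:* $\alpha_i\le(\bar u_i-f_i+d_i)/m_i\le\rho\alpha_i$.
- **(A2)** *Braking:* $-\bar\delta\le(\underline u_i-f_i+d_i)/m_i\le-\delta$.
- **(A3)** *Leader:* $v_0$ is Lipschitz, satisfies (2) with $\bar v<v_{\max}$, and $-\bar\delta\le\dot v_0\le\bar a_0$.
- **(A4)** *Headway:* $\lambda\delta\ge v_{\max}(\bar\delta/\delta-1)+\sqrt{\delta/(ea)}$, where $e$ is Euler's number.

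**Theorem 3.** *Consider (1), (5) with the standstill mechanism under Assumption 1. Let $0\le v_i(0)<v_{\max}$ and $|\xi_i(0)|<1$.*

*(i) Every maximal solution is global and satisfies $q_i>0$, $0\le v_i<v_{\max}$ and $|\xi_i|<1$.*

*(ii) Let $\rho<2$ and $M:=\underline v+2\Delta/(2-\rho)<v_{\max}$. For every $\eta>0$ there is $\varepsilon>0$ such that, if $\Omega_i^0,\,1/\ell_i,\,1/a\le\varepsilon$ and $v_i(0)=v_0(0)$ for all $i$, then*
$$\underline v-\eta<v_i(t)<M+\eta\qquad\text{for all } i\text{ and all }t\ge0 .$$
*The number $\varepsilon$ depends only on $\eta,N,h,\underline v,\bar v,\rho,\delta,\bar\delta,\bar a_0$ and the $\alpha_i$.*

*(iii) If $1<\rho<2$ and $\bar\delta>\delta$, no factor smaller than $2/(2-\rho)$ makes (ii) true for all $N$ and all vehicles and leaders satisfying Assumption 1.*

*Proof.* Full braking protects one funnel boundary, and the adaptation protects the other. For large $\ell_i$, a noticeably widened funnel forces full propulsion. A compactness argument then reduces (ii) and (iii) to ideal platoons. Appendix III gives the details. ∎

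**Remark 3 (Scope).** The level $M$ is independent of $N$, but $\varepsilon$ may depend on $N$. We do not claim a length-independent bound for a fixed positive funnel width. The theorem says that any excess over $M$ can be made arbitrarily small by tuning, without stronger actuators.

## IV. Examples

The values below come from the formulas above. For a convex policy, the exact gains of ideal platoons are:

| $\rho$ | 1 | 1.3 | 1.5 | 1.9 | 2 |
|---|---|---|---|---|---|
| equal $\alpha_i$, any $N$ | 2 | 2.14 | 2.22 | 2.38 | 2.41 |
| arbitrary $\alpha_i$ and $N$ | 2 | 2.86 | 4 | 20 | $\infty$ |

If the available acceleration of each vehicle deviates from its nominal value by at most a fraction $\nu$, then $\rho=(1+\nu)/(1-\nu)$. The critical fraction is $\nu=1/3$.

In Case 2 of [1] we have $v_{\max}=26$ m/s, $a=50$, $\delta\approx8.94$ m/s² and $\bar\delta\approx11.62$ m/s². Condition (A4) holds for $\lambda\ge0.90$ s. Theorem 3(i) therefore covers the simulated headway of $1.1$ s, whereas the condition in [1] requires more than $385.7$ s.

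On the constant grade of that example, the available acceleration lies in $[1.18,1.53]$ m/s² for the heavy vehicles and in $[6.04,7.74]$ m/s² for the light ones. Hence $\rho=1.3$ is admissible. In the narrow-funnel limit, no number or ordering of these vehicles amplifies the leader's range by more than $2.86$.

## V. Conclusion

In the narrow-funnel limit, the worst-case gain of propulsion saturation is finite exactly when the spacing policy is convex and $\rho<2$, and it then equals $2/(2-\rho)$. Two questions remain open here: the exact value of $\Gamma_N(\rho)$ for finite $N\ge2$ and $\rho>1$, and an explicit value of $\varepsilon$ in Theorem 3.

## Appendix I. Proof of Theorem 1

For a single link, $x,v,q,w,\alpha$ refer to the follower, and a hat marks the predecessor. By enlarging $\bar v$ slightly and passing to the limit afterwards, we may assume that $\sup v_0<\bar v$.

Maximizing over two times is in the spirit of doubling of variables [12]. The power law in Step 4 was suggested by the sharp integrability exponent for $A_1$ weights [13]. No result from these sources is needed.

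### Step 1: Assertion (i) and windows

By (M3), each component of $\{w>0\}$ has length at most $\sup v/\alpha$. Since $q$ is Lipschitz and is bounded on $\{w=0\}$, it is bounded.

Suppose that $\hat v\ge\underline v$. By (M1), $\dot q\ge\underline v-h^{-1}(q)$. If $q<h(\underline v)$ at some time, then $q$ would become negative in backward time. Hence $q\ge h(\underline v)$. It follows that $v<\underline v$ implies $w>0$ and $\dot v\ge\alpha$, so $v$ would become negative in backward time. Induction proves (i). Convexity has not been used.

Put $b=\bar v/\delta$. A *window* is a triple $P=(t,T,\tau)$ with $t\le T\le t_*$ and $0\le\tau\le b$. Define
$$s=T-t+\tau,\qquad X=x(T)+\tau v(T)-x(t),\qquad E=X-s\,v(t).$$
Thus $X$ is the distance covered in time $s$ if the vehicle coasts after $T$. Condition (M2) and the boundedness of the gaps give
$$E\le\tfrac12\rho\alpha s^2,\qquad X\le s\sup v_0+\text{const}. \tag{7}$$

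Below we maximize continuous functions of $(X,s,v(t))$ along sequences of windows with bounded $s$. We may assume that the supremum is attained. Indeed, shift the end times $T$ to $0$, normalize the positions, and apply the Arzelà–Ascoli theorem on $(-\infty,0]$. The limiting link satisfies (M1)–(M3) and every non-strict window inequality already established, and it attains the same supremum.

### Step 2: A contact lemma

Let $\Psi(s,v)=\phi(s)+g(s)G(v)$, where $\phi,g\in C^1$, $g\ge0$, and $G$ is concave, nondecreasing and piecewise $C^1$. At a corner of $G$, let $\Psi_v$ denote the left derivative. We assume either that $\Psi_s\ge\bar v$ or that only windows with $\tau=0$ are admitted. Set
$$F=X-\Psi(s,v(t)),\qquad \hat F=\hat X-\Psi(s,\hat v(t)).$$

**Lemma 1.** *Let $F$ attain its maximum at $P=(t,T,\tau)$ with $s>0$. Suppose that $\hat F(t,T,\tau')<F(P)$ for $\tau'\in\{0,\tau\}$, and that*
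$$\alpha\Psi_v>\Psi_s-v\quad\text{near }(s,v(t)). \tag{8}$$
*Then $v(T)\ge p:=\Psi_s(s,v(t))$, $w(t)=0$, $v(t)\ge\hat v(t)$, and*
$$h(v(T))+\Psi(s,v(t))-\Psi(s,\hat v(t))<q(t). \tag{9}$$

*Proof.* If $v(T)<p$, we could increase $F$ by decreasing $\tau$, or by decreasing $T$ when $\tau=0$. Hence $v(T)\ge p$.

Let $m=\max\{\hat v(T),\bar v\}$. Take $\tau'=\tau$ if $\hat v(T)\ge\bar v$, and $\tau'=0$ otherwise. Then
$$0>\hat F(t,T,\tau')-F(P)\ge q(T)-\tau\big(v(T)-m\big)-q(t)+\Psi(s,v(t))-\Psi(s,\hat v(t)).$$
Since $D(v(T),\hat v(T))\ge b\,(v(T)-m)_+$, condition (M1) yields (9).

The Lipschitz function $F(\cdot,T,\tau)$ is maximal at $t$. Hence there are times $t_n\uparrow t$, outside any prescribed null set, at which its derivative is nonnegative. This means that
$$\Psi_v\,\dot v\le\Psi_s-v\quad\text{at }t_n. \tag{10}$$
By (M3) and (8), $w(t_n)=0$ for large $n$.

Suppose that $v(t_n)\le\hat v(t_n)$ for infinitely many $n$. On $\{w=0,\ v\le\hat v\}$ we have $q=h(v)$, so $h'(v)\dot v=\hat v-v$ a.e. there. Concavity and (10) give, at these times,
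$$\Psi(\cdot,\hat v)-\Psi(\cdot,v)\le\Psi_v\,(\hat v-v)\le h'(v)(\Psi_s-v).$$
Letting $n\to\infty$, and using $p\le v(T)$ and the convexity of $h$, we obtain
$$q(t)+\Psi(s,\hat v(t))-\Psi(s,v(t))\le h(v(t))+h'(v(t))\big(v(T)-v(t)\big)\le h(v(T)).$$
This contradicts (9). Thus $v(t_n)>\hat v(t_n)$ for large $n$, and continuity completes the proof. ∎

### Step 3: Excess distance and assertion (ii)

Fix $i$ and $0<\beta<\min_{j\le i}\alpha_j$, and set
$$L=\max\{b,\Delta/\beta\},\qquad S=(L+b)/2 .$$
We claim that vehicles $0,\dots,i$ satisfy, on all windows,
$$X-\bar vs\le\min\{S\Delta,\;L(v(t)-\underline v)\}. \tag{11}$$

Define $G$ by $G(\underline v)=0$ and $G'(v)=b+(L-b)(\bar v-v)/\Delta$ on $[\underline v,\bar v]$, and let it be constant beyond $\bar v$. Then $G(\bar v)=S\Delta$ and $G'\le L$. It therefore suffices to show $F\le0$ for $\Psi=\bar vs+G(v)$. This holds for the leader.

Suppose that $\hat F\le0<\sup F$. By (7) and Step 1 we may take a maximizer, and it has $s>0$. Condition (8) holds everywhere, since for $v\le\bar v$ we have $G'(v)>0$ and $G'(v)\ge(\bar v-v)/\beta$. Also $v(t)\le\bar v$, because otherwise decreasing $t$ would increase $F$. Lemma 1 gives $\hat v(t)\le v(t)\le\bar v\le v(T)$ and
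$$q(t)\le h(v(t))+b\big(v(t)-\hat v(t)\big)\le h(v(T))+G(v(t))-G(\hat v(t)).$$
This contradicts (9), which proves (11).

Now let $v_i(T)=\bar v+r$ with $r>0$. Apply (M2) and (11) to the window with $T-t=r/(\rho\alpha_i)$ and $\tau=b$:
$$\frac{r^2}{2\rho\alpha_i}+br\le S\Delta\le\frac{\Delta^2}{2\beta}+b\Delta .$$
Since $\rho\alpha_i\ge\beta$, this forces $r\le\Delta\sqrt{\rho\alpha_i/\beta}$. Letting $\beta\uparrow\min_{j\le i}\alpha_j$ proves (ii).

### Step 4: An estimate inherited from the weakest vehicle

From now on let $\rho<2$. Fix $\theta\in(\rho/2,1)$ and put $U=\theta/(1-\theta)>1$. For (iii), it suffices to bound all velocities by $\underline v+\Delta/(1-\theta)$ and then let $\theta\downarrow\rho/2$. Suppose that this bound fails. Enlarge $\bar v$, and with it $\Delta$ and $b$, until
$$M:=\underline v+\frac{\Delta}{1-\theta}=\bar v+U\Delta=\max_i\sup_t v_i(t). \tag{12}$$
We shall obtain a contradiction by showing that $\sup v_i<M$ for every $i$.

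For vehicle $i$, use Step 3 with $\beta=\frac{\rho}{2\theta}\min_{j\le i}\alpha_j$. Put
$$s_0=L/\theta,\qquad\Phi(s)=\Delta s_0\,(s/s_0)^{1/\theta}.$$
We claim that, if $L>b$, vehicle $i$ satisfies
$$E\le\Phi(s)\qquad\text{on all windows with }\tau=0. \tag{13}$$

Let $j\le i$ minimize $\alpha_j$. Since $L=\Delta/\beta$, (7) gives $E\le\Delta s^2/s_0$ for vehicle $j$. For $s\ge L$, (11) gives $E\le\Delta s$. As $1<1/\theta<2$, these bounds imply (13) for vehicle $j$ when $s\le s_0$ and $s\ge s_0$, respectively.

It remains to pass (13) across a link. Suppose that it holds for the predecessor but $C:=\sup_{s>0}E/\Phi(s)>1$. By (7), maximizing sequences have $s$ in a compact subset of $(0,\infty)$, so we may take a maximizer. For $\Psi=C\Phi(s)+sv$ we have $\hat F<0=F$ there, and
$$\Psi_s-v=\frac{E}{\theta s}\le\frac{\rho\alpha s}{2\theta}<\alpha\Psi_v .$$
Lemma 1 gives $w(t)=0$ and $r:=v(t)-\hat v(t)\ge0$.

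If $v(t')=v(t)$ for some $t'\in(t,T)$, then $E(t,T,0)=E(t,t',0)+E(t',T,0)$. This is impossible, because $\Phi$ is strictly superadditive. Since $E>0$, it follows that $v>v(t)$ on $(t,T)$.

Consequently, at any $t'\in(t,T)$ with $v(t')-\hat v(t')>r$, condition (M1) gives
$$q(t')>h(v(t))+\frac{r(2v(t)-r)}{2\delta}=q(t).$$
Thus $\dot q\ge-r$ whenever $q\le q(t)$, and so $q(T)\ge q(t)-rs$. Therefore
$$\hat E=E+q(T)-q(t)+rs\ge E>\Phi(s),$$
a contradiction. This proves (13).

### Step 5: Two scalar facts

**(a)** *If $b\le c\le\min\{S,\,b/(1-\theta)\}$, then*
$$\Phi(c/\theta-b)<\Delta S\,(c/S)^{1/\theta}. \tag{14}$$

Put $y=b/c\in[1-\theta,1]$. Raising (14) to the power $\theta$ turns it into $1-\theta y<\theta^\theta(L/S)^{1-\theta}$. Since $L/S=2-b/S\ge2-y$, it suffices to prove
$$1-\theta y<\theta^\theta(2-y)^{1-\theta}.$$
The right side is concave in $y$, so we check the endpoints. At $y=1$ we have $\theta^\theta>\theta>1-\theta$. At $y=1-\theta$, the weighted geometric–harmonic mean inequality and $\theta>1/2$ give
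$$\theta^\theta(1+\theta)^{1-\theta}\ge\frac{1+\theta}2>1-\theta(1-\theta).$$

**(b)** *Let $b\le c\le S$ and $0\le\tau\le b$. Suppose that $0<g\le c$ on $[0,c/\theta]$ and $g(s)=\theta s$ for $s\ge c/\theta$. If $\zeta\in C^1([\tau,\infty))$ satisfies $\zeta\le S\Delta$ and $\zeta\le g\cdot(\Delta+\zeta')$, then*
$$\zeta\le Z(c):=U\Delta\big[c/\theta-S(c/S)^{1/\theta}\big]\quad\text{on }[\tau,c/\theta]. \tag{15}$$

For $s\ge c/\theta$, the function $y(s)=U\Delta s-\zeta(s)$ satisfies $y\ge\theta sy'$. Hence $y(s)s^{-1/\theta}$ is nonincreasing. Since $y(S/\theta)\ge US\Delta$, we obtain (15) at $s=c/\theta$. Next, $Z(c)\ge c\Delta$, so on $[\tau,c/\theta]$ the inequality $\zeta>Z(c)$ implies $\zeta'>0$. A violation of (15) would therefore persist up to $c/\theta$, which is impossible.

### Step 6: The version of (6) that propagates

Put $B=M/\delta$. By (12) and $\underline v\ge0$, we have $b<B\le b/(1-\theta)$. We claim that every vehicle satisfies, on all windows,
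$$X-\bar vs\le\max\{\theta s,B\}\,\big(v(t)-\underline v\big). \tag{16}$$
This holds for the leader. Assume it for vehicle $i-1$, and let $S$ and $\Phi$ be those of vehicle $i$.

Choose $c>B$. If $S>B$, use (14) and continuity to take $c$ so close to $B$ that $c\le S$ and
$$\Phi(c/\theta-b)<\Delta S(c/S)^{1/\theta}-\Delta(c-B)/\theta. \tag{17}$$
By rounding a corner, choose $g\in C^1$ with $0\le g'\le\theta$, $g(s)\ge\max\{\theta s,B\}$, and $g(s)=\theta s$ for $s\ge c/\theta$. Let $\Psi=\bar vs+g(s)(v-\underline v)$, so that $\hat F\le0$. It suffices to prove $F\le0$ and then let $c\downarrow B$.

Suppose that $\eta:=\sup F>0$. By (7) and Step 1 we may take a maximizer $P$, and it has $s>0$. Here $p=\bar v+g'(s)(v(t)-\underline v)$. Since $g(s)\ge\theta s\ge sg'(s)$,
$$s\big(p-v(t)\big)<E\le\tfrac12\rho\alpha s^2<\alpha s\,g(s).$$
Thus (8) holds and Lemma 1 applies. By (12),
$$D(v(t),\hat v(t))\le B\big(v(t)-\hat v(t)\big),$$
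so (9) gives $h(v(T))<h(v(t))$. Hence
$$\bar v\le p\le v(T)<v(t). \tag{18}$$

If $s\ge c/\theta$, then $p-v(t)=(1-\theta)(M-v(t))\ge0$, contrary to (18). So $s<c/\theta$. Moreover, (11) and (18) give $S\Delta\ge X-\bar vs>B\Delta$. Hence $S>B$, and both (13) and (17) are available. We now bound $E(P)$ from both sides.

*Upper bound.* Put $R=T+\tau$, $\bar x=x(T)+\tau v(T)$ and $T_1=\max\{t,R-b\}$. For $T'\in[T_1,T)$, the window $(t,T',R-T')$ has the same start and length as $P$. Maximality gives
$$x(T')+(R-T')v(T')\le\bar x .$$
This says that $(\bar x-x(T'))/(R-T')$ is nondecreasing in $T'$. Its limit at $T$ is $v(T)<v(t)$. Hence $\bar x-x(T_1)\le(R-T_1)v(t)$, which is also clear if $T_1=T$. Since $T_1-t=(s-b)_+$, (13) yields
$$E(P)\le E(t,T_1,0)\le\Phi(c/\theta-b).$$

*Lower bound.* For $s'\ge\tau$, set $\zeta(s')=\bar x-x(R-s')-\bar vs'-\eta$. Then $\Delta+\zeta'(s')=v(R-s')-\underline v$. By (11) and $F\le\eta$, fact (b) applies, so
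$$\zeta(s)=g(s)\big(v(t)-\underline v\big)\le Z(c).$$
Using $s\le g(s)/\theta$ and $v(t)>\bar v$, we find
$$E(P)>\zeta(s)-\frac{g(s)}\theta\big(v(t)-\bar v\big)=\frac{g(s)\Delta}\theta-\frac{\zeta(s)}U\ge\Delta S(c/S)^{1/\theta}-\frac{\Delta(c-B)}\theta .$$

The two bounds contradict (17). This proves (16).

### Step 7: Assertion (iii)

Fix $i$ and $T$. If $L=b$, then (11) on the window $(T,T,b)$ gives $v_i(T)\le\bar v+\Delta<M$.

Let $L>b$ and put $c=\min\{S,B\}$. Consider the window with end time $T$, $\tau=b$ and $s=c/\theta$. It satisfies
$$X-\bar vs\le Z(c).$$
For $c=S$ this follows from (11), because $Z(S)=S\Delta$. For $c=B$ it follows from (11), (16) and fact (b).

On the other hand, windows with $\tau=0$ and fixed $T$ satisfy $\frac{d}{ds}(X/s)=-E/s^2$. Integrating (13) from $0$ gives
$$x_i(T)-x_i(T-s')\ge s'v_i(T)-U\Phi(s').$$
Taking $s'=c/\theta-b$ and combining the two estimates, we obtain
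$$\frac c\theta\big(v_i(T)-M\big)\le U\big[\Phi(c/\theta-b)-\Delta S(c/S)^{1/\theta}\big].$$
By (14), the right side is a negative constant independent of $T$. Thus $\sup v_i<M$ for every $i$, contradicting (12). ∎

## Appendix II. Proof of Theorem 2

### Step 1: Constructing followers

Let $V(q,\hat v)$ be the solution $v$ of $h(v)+D(v,\hat v)=q$, with $V=0$ for $q\le0$. This function is Lipschitz and nondecreasing in both arguments.

Let a link cruise at speed $\underline v>0$ with $q=h(\underline v)$ until time $0$, and let $\hat v\ge\underline v$ be Lipschitz. Given a positive step function $A$, solve
$$\dot x(t)=\min_{0\le t'\le t}\Big\{V\big(q(t'),\hat v(t')\big)+\int_{t'}^tA\Big\}. \tag{19}$$
This is Skorokhod's reflection formula [14]. The right side is causal and Lipschitz in $x$ in the supremum norm, so Picard iteration gives a unique solution. Its velocity is locally Lipschitz and satisfies $v\le V$ and $\dot v\le A$, with $\dot v=A$ where $v<V$. Since $q<h(\underline v)$ implies $\dot q>0$, we have $q\ge h(\underline v)$. Hence (M1)–(M3) hold if $A$ takes values in $[\alpha,\rho\alpha]$.

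### Step 2: Assertion (i)

Assume that $\rho>1$ or $N=1$. We may also assume $\Gamma_N<\infty$. Choose $\underline v,\Delta>0$ with $\underline v+\Gamma_N\Delta<v_{\max}$.

Multiplying times and positions by $\epsilon$ leaves the velocities unchanged and replaces $(h,D,\epsilon\alpha_i)$ by $(\epsilon h,\epsilon D,\alpha_i)$. We may therefore work with $\epsilon h$ and $\epsilon D$, and let $\epsilon\to0$. All velocities then stay in a compact subset of $[0,v_{\max})$ independent of $\epsilon$.

For $z\in(0,1)$, put
$$\omega=\frac{\rho}{1+(\rho-1)z^2},\qquad t_i=1-z^i,\qquad\alpha_i=\frac{2\Delta}{\rho}\,\omega^i .$$
Let $A_i=\alpha_i$ before $t_i$ and $A_i=\rho\alpha_i$ afterwards. The leader has $x_0(0)=0$, and its velocity rises linearly from $\underline v$ to $\bar v$ on $[0,\epsilon]$ and is constant otherwise. The followers are given by (19).

Let $y_0(t)=\underline vt+\Delta t_+$. For $i\ge1$, let $y_i$ be the $C^1$ function that equals $y_{i-1}$ up to $t_{i-1}$ and satisfies $\ddot y_i=A_i$ afterwards. The choice of $\omega$ gives $y_i(1)=y_{i-1}(1)$. Moreover,
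$$y_i<y_{i-1}\quad\text{on }(t_{i-1},1). \tag{20}$$
For $i=1$, this holds because $y_0-y_1$ is strictly concave there. For $i\ge2$ we have $\alpha_i<\rho\alpha_{i-1}<\rho\alpha_i$, so $y_{i-1}-y_i$ starts with zero slope and is first strictly convex and then strictly concave.

We show by induction that $x_i\to y_i$ uniformly on $[0,1]$. Let $y$ be a subsequential limit of $x_i$. On $\{w_i=0,\ \dot q_i>0\}$ we have $\dot q_i=\epsilon h'(v_i)\dot v_i\le C\epsilon$ a.e., with $C$ independent of $\epsilon$. After enlarging $C$, it follows that $\dot v_i=A_i$ a.e. wherever $\dot q_i>C\epsilon$ or $q_i>C\epsilon$.

For $i\ge2$, we have $\dot v_{i-1}\le A_{i-1}$, and $A_{i-1}\le A_i$ before $t_{i-1}$. Therefore
$$\dot q_i\le C\epsilon+\rho\alpha_{i-1}(t-t_{i-1})_+,\qquad 0\le y_{i-1}-y\le\tfrac12\rho\alpha_{i-1}(t-t_{i-1})_+^2 .$$
For $i=1$ we use $\underline v\le v_1\le\underline v+\rho\alpha_1t_+$ instead. In both cases, $y=y_i$ up to $t_{i-1}$, and their right derivatives agree there. Since $\ddot y\le A_i$ in distributions, $y\le y_i$. By (20), the limiting gap is positive on $(t_{i-1},1)$. Hence $\ddot y=A_i$ there, and $y=y_i$.

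It follows that
$$\Gamma_N\ge\frac{\dot y_N(1)-\underline v}{\Delta}=\frac{2\omega(1-z)}{\rho}\sum_{j=0}^{N-1}(\omega z)^j+2(\omega z)^N .$$
We conclude by choosing $z$.

- For $N=1$ and $z=1/(1+\sqrt\rho)$, the right side is $1+\sqrt\rho$. This also settles $\rho=1$.
- For $1<\rho\le2$, we have $1-\omega z=\frac\omega\rho(1-z)(1-(\rho-1)z)>0$. As $N\to\infty$, the right side tends to $2/(1-(\rho-1)z)$. Now let $z\uparrow1$.
- For $\rho>2$, take $z=(\rho-1)^{-1/2}$, so that $\omega z=\rho/(2\sqrt{\rho-1})>1$.

### Step 3: A traveling wave for a nonconvex policy

Choose $v_*$ in the interior of an interval $J=[v_-,v_+]\subset(0,v_{\max})$ on which $h''\le-k<0$. Put $\vartheta=h'(v_*)$ and
$$H(v)=h(v_*)+\vartheta(v-v_*)-h(v)\ge\tfrac k2(v-v_*)^2\qquad(v\in J).$$
Let $r=\vartheta\sqrt{\alpha/k}$ and $\bar v=v_*+2r$. Take $\alpha$ so small that $v_-<v_*-r$, $\bar v<v_+$ and $\alpha\vartheta\le2r$.

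Set $\varphi(t)=v_*+\alpha t$ for $t\ge0$. Extend it backward by the method of steps, using
$$h'(\varphi(t))\,\dot\varphi(t)=\varphi(t+\vartheta)-\varphi(t)=\int_t^{t+\vartheta}\dot\varphi .$$
As long as $\varphi\in J$, this formula keeps $\dot\varphi$ positive. Thus $h'(\varphi)>\vartheta$ for $t<0$. Evaluating the formula at a maximum of $\dot\varphi$ on $[t,0]$ then shows that $\dot\varphi\le\alpha$.

Define
$$Q(t)=c_0+\int_t^{t+\vartheta}\varphi,\qquad c_0=h(v_*)-\vartheta v_*-\tfrac12\alpha\vartheta^2 .$$
While $\varphi\in J$, we have $Q=h(\varphi)$ for $t\le0$ and $Q=h(\varphi)+H(\varphi)$ for $t\ge0$. For $t\le0$, the inequality $Q\ge c_0+\vartheta\varphi$ gives $H(\varphi)\le\alpha\vartheta^2/2$. Hence $\varphi\ge v_*-r$, and the backward solution is global.

Let $Y'=\varphi$. The wave
$$x_i(t)=Y(t-i\vartheta)-ic_0 \tag{21}$$
has gaps $Q(t-i\vartheta)$. It satisfies (M1)–(M3) with $\rho=1$ and $\alpha_i=\alpha$ as long as $v_i\le v_+$.

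### Step 4: Assertion (ii)

Let the leader follow (21) until it reaches $\bar v$ at a time $T_0$, and let it cruise afterwards. Suppose inductively that vehicle $i-1$ follows (21) until a time $T_{i-1}$, at which its speed is $m\in[\bar v,v_+]$. Suppose also that its speed is afterwards nonincreasing and at least $\bar v$.

Let vehicle $i$ follow (21) as well. At $T_{i-1}$ its speed is $m-\alpha\vartheta\ge v_*$, and its gap is
$$h(m)+H(m)-\alpha\vartheta^2>h(m).$$
Its slack therefore stays positive while $v_i\le v_{i-1}$. Let it continue to accelerate until the slack vanishes, at a time $T_i>T_{i-1}$. Then $v_i(T_i)>v_{i-1}(T_i)$.

For $t\ge T_i$, set $v_i=V(q_i,v_{i-1})$. The quantity $q_i-h(v_{i-1})$ would be increasing wherever it is negative, so it stays nonnegative. Thus $v_i\ge v_{i-1}$, and $q_i$ and $v_i$ are nonincreasing. The induction continues unless $v_i(T_i)>v_+$.

Suppose that it continues forever. Then $T_i=i\vartheta+O(1)$, where all $O$-constants are independent of $i$. Put
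$$R_i=x_0-x_i-ih(\bar v),\qquad\kappa=H(\bar v)-\tfrac12\alpha\vartheta^2>0 .$$
By (21), $R_i=i\kappa+O(1)$ on $[T_i,T_{i+1}]$. For $t\ge T_i$ we have $R_i\ge0$, and concavity on $J$ gives
$$R_i-R_{i-1}=h(v_i)-h(\bar v)+D(v_i,v_{i-1})\le-h'(\bar v)\dot R_i-\frac{v_+}{\delta}\dot q_i .$$
Hence $I_i=\int_{T_i}^\infty R_i$ satisfies $I_0=0$ and
$$I_i\le I_{i-1}+i\kappa\big(h'(\bar v)-(T_i-T_{i-1})\big)+O(1).$$
Summation by parts yields
$$0\le I_n\le\tfrac12\kappa\big(h'(\bar v)-\vartheta\big)n^2+O(n).$$
This is impossible for large $n$, since $h'(\bar v)<\vartheta$.

Some vehicle therefore exceeds $v_+$, although the leader stays in $[v_*-r,v_*+2r]$. So $\Gamma(1)\ge(v_+-v_*)/(3r)$, and $r\to0$ as $\alpha\to0$. ∎

## Appendix III. Proof of Theorem 3

We again omit the follower's index.

### Step 1: Assertion (i)

Carathéodory's theorem, applied between standstill switches as in [1], gives a maximal solution in the domain $v<v_{\max}$, $|\xi|<1$, $\Omega>0$. It satisfies $v\ge0$ and $-\bar\delta\le\dot v\le\rho\alpha$.

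Suppose that its interval of existence is bounded. Then $q$ is bounded, and $h(v)<q$ keeps $v$ away from $v_{\max}$. Hence $\tilde w$ is Lipschitz. We have $\Omega\ge\Omega^0$, and $\Omega$ can increase only while $\Omega<2\tilde w$, so $\Omega$ is bounded. The ratio $\chi=\tilde w/\Omega\in(0,1)$ satisfies
$$\Omega\dot\chi=\dot{\tilde w}+\ell\chi(\Omega-\Omega^0)-\tfrac\gamma2(u_d-\bar u)_+ .$$
As $\chi\to1$, we have $u_d\to\infty$. Thus $\dot\chi<0$ near $1$.

Near $\chi=0$ the input is $\underline u$. If the vehicle is held, then $\dot{\tilde w}=\hat v\ge0$. Otherwise $\dot v\le-\delta$, and
$$\dot{\tilde w}\ge\lambda\delta-(1-\sigma_a')(v-\hat v)-\sigma_a'\,\hat v\,(\bar\delta/\delta-1).$$
For $r=v-\hat v>0$, the inequality $v^2-\hat v^2\ge r^2$ gives
$$(1-\sigma_a')\,r\le re^{-ar^2/(2\delta)}\le\sqrt{\delta/(ea)} .$$
By (A4), $\dot{\tilde w}\ge0$, so $\dot\chi\ge0$ near $0$.

The solution therefore stays in a compact subset of the domain and can be continued, a contradiction. Finally, $q\ge\tilde w>0$.

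### Step 2: Assertion (ii)

We may assume that $M+\eta<v_{\max}$. While all velocities are at most $M+\eta$, we have $|\dot{\tilde w}|\le K$, where $K$ depends only on the data listed in (ii).

Full propulsion is applied exactly when $\tilde w\ge c\,\Omega$, for a constant $c\in(\frac12,1)$. We claim that it is applied whenever $\Omega>\Omega^0+2K/\ell$. Suppose that this fails at $t_1$, and let $(t_0,t_1]$ be a maximal interval on which $c\,\Omega-\tilde w>0$. There $\dot\Omega=-\ell(\Omega-\Omega^0)$, so $\Omega>\Omega^0+2K/\ell$ on $[t_0,t_1]$. Hence $t_0>0$, and $c\,\Omega-\tilde w$ vanishes at $t_0$. But its derivative on the interval is at most $K-2cK<0$, a contradiction.

Since $0<\tilde w<\Omega$ and $0\le\tilde w-w\le1/a$, we conclude that
$$w\ge-\varepsilon,\qquad\dot v\le\rho\alpha,\qquad\dot v\ge\alpha\ \text{ a.e. on }\{w>(1+2K)\varepsilon\}. \tag{22}$$
These properties persist if we extend the motion to $t<0$ at the common initial speed. As in Step 1 of Appendix I, they bound the gaps uniformly for $\varepsilon\le1$.

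Suppose that (ii) fails along a sequence $\varepsilon\to0$. For each solution, shift to $0$ the first time at which some velocity reaches $\underline v-\eta$ or $M+\eta$. By the Arzelà–Ascoli theorem and (22), a subsequence converges locally uniformly, after normalizing positions, to an ideal platoon on $(-\infty,0]$. One of its velocities equals $\underline v-\eta$ or $M+\eta$ at time $0$. This contradicts Theorem 1.

### Step 3: Assertion (iii)

Take an example from Step 2 of Appendix II with ratio $\rho'\in(1,\rho)$ and small $\Delta$ and $\epsilon$. Return to the original time scale, and write $\tilde A_i(t)=\epsilon A_i(\epsilon t)$. Choose
$$\bar u_i=m_i\epsilon\alpha_i,\qquad d_i=m_i\tilde A_i-\bar u_i,\qquad\underline u_i=-m_i(\delta+\bar\delta)/2 .$$
Conditions (A1)–(A3) hold with ratio $\rho$ when $\sup|f_i|/m_i$ is small.

Let this supremum and $\varepsilon$ tend to zero. On the finite horizon of the example the gaps are bounded, so the argument of Step 2 applies. Every limit satisfies $v\le V$ and $\dot v\le\tilde A_i$, with $\dot v=\tilde A_i$ where $v<V$, and $v=V$ at time $0$. These conditions say that $v-\int_0^t\tilde A_i$ is the running minimum of $V-\int_0^t\tilde A_i$, which is (19). By uniqueness, the closed-loop solutions converge to the example. Its amplification can be made arbitrarily close to $2/(2-\rho')$, and letting $\rho'\uparrow\rho$ completes the proof. ∎
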